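# The Risk of Online Learning With a Self-Bounding Loss Can Grow Polynomially Under Small Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Unregularized online learning in a reproducing kernel Hilbert space is studied for convex losses whose squared derivative is bounded by an affine function of the loss. Lin and Zhou bounded the expected risks of all iterates for step sizes $\eta_t=\eta_1t^{-\theta}$, provided that $\eta_1$ is at most a multiple of $\min(\theta,1-\theta)$. We show that the factor $\theta$ cannot be removed. For polygonal losses arbitrarily close to the squared hinge loss, kernels bounded by one, $\eta_1\le1/9$, and $0<\theta\le1/2$, the worst expected risk lies between $ce^{c\eta_1/\theta}$ and $2e^{9\eta_1/\theta}$, where $c>0$ depends only on the loss. For every constant step size $\eta\le1/9$, there is one distribution on which the risk almost surely exceeds $T^{c\eta}$ infinitely often. For a one-sided regression loss of the same kind, the last iterate can be polynomially slower than $1/T$ although a zero-risk predictor exists. The examples use only linear prediction and independent, identically distributed samples. A kink in the loss switches the size of rare updates, and their energy is stored on successively shorter time scales.**

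***Index Terms*— Last iterate, learning theory, lower bound, online learning, self-bounding loss.**

## I. Introduction

Online learning builds a predictor from one example at a time. Let $\rho$ be a probability measure on $X\times Y$, with $Y\subseteq\mathbb R$, and let $V:Y\times\mathbb R\to\mathbb R_+$ be convex in its second variable. The *risk* of $f:X\to\mathbb R$ is

$$\mathcal E(f)=\int V(y,f(x))\,d\rho .$$

Let $K$ be a reproducing kernel on $X$, with Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. The examples $(x_t,y_t)$ are drawn independently from $\rho$.

*Definition 1:* Given step sizes $\eta_t>0$, the *online learning algorithm* starts from $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_tV'_-(y_t,f_t(x_t))K_{x_t},\tag{1}$$

where $V'_-$ is the left derivative in the second variable.

Lin and Zhou [1] analyzed (1) under the self-bounding condition $|V'_-|^2\le a_VV+b_V$, which covers Lipschitz and smooth losses together. Their learning rates rest on a uniform bound for the expected risks [1, Lemma 4]. For $\eta_t=\eta_1t^{-\theta}$ and a kernel bounded by $\kappa^2$, this bound requires

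$$\eta_1\le\frac{\min(\theta,1-\theta)}{2a_V\kappa^2}.\tag{2}$$

The restriction closes up as $\theta\to0$. It might be taken for an artifact, since the *average* of the expected risks stays bounded for every constant step size below $2/(a_V\kappa^2)$.

We show that it is not an artifact. For a fixed loss arbitrarily close to the squared hinge loss, the risk can rise from $\mathcal E(f_1)=1$ to order $T^{c\eta_T}$ at time $T$. This happens with high probability, on linearly separable data supported on $O(\log T)$ points. A short upper bound shows that the exponent has the right order.

The construction uses rare examples with large losses, each placed close to a kink. A very small movement across the kink changes the size of the resulting update by a fixed factor. Other examples respond only to the larger updates and turn them into motion along a new coordinate. That motion triggers the next stage, which runs faster. The stored risk doubles every $O(1/\eta_T)$ stages, and there is room for order $\log T$ stages.

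Section II states the results and Section III compares them with earlier work. Section IV gives the proofs, using lemmas proved in the Appendix.

## II. Main Results

### A. Assumptions on the Kernel and Loss Function

We suppose that $\sup_xK(x,x)\le\kappa^2$ and $\sup_yV(y,0)<\infty$.

*Assumption 1:* For some $a_V>0$ and $b_V\ge0$,

$$|V'_-(y,f)|^2\le a_VV(y,f)+b_V,\qquad y\in Y,\ f\in\mathbb R.$$

*Definition 2:* Fix $\omega\in(1,2]$. The *polygonal square* $\psi$ vanishes on $(-\infty,0]$, equals $s^2$ at the points $s=\omega^k$, $k\in\mathbb Z$, and is affine between consecutive such points.

This function is convex, with slope $(1+\omega)\omega^k$ on $(\omega^k,\omega^{k+1})$. For $s\ge0$ and every subgradient $\psi'(s)$,

$$s^2\le\psi(s),\qquad s\le\psi'(s)\le3s,\qquad \psi(\omega s)=\omega^2\psi(s).\tag{3}$$

*Example 1:* The classification loss $V(y,f)=\psi(1-yf)$, $Y=\{-1,1\}$, satisfies Assumption 1 with $a_V=9$ and $b_V=0$, and $V(y,0)=1$. Its values and derivatives are within a factor $\omega$ of those of the squared hinge loss.

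*Example 2:* The one-sided regression loss $V(y,f)=\psi(y-f)$, $Y=[0,1]$, satisfies Assumption 1 with the same constants.

All our lower bounds use the linear kernel on a unit ball, so $\kappa=1$.

### B. Stating Main Results

**Theorem 1:** For the loss of Example 1, there are $c_0,C_0>0$, depending only on $\omega$, with the following property. Let $\eta_t=\eta_1t^{-\theta}$, where $0<\eta_1\le1/9$ and $0\le\theta\le1/2$, and suppose that $\eta_T\log T\ge C_0$. Then there is a distribution on at most $C_0\log T$ points such that:

1) some $f_*\in\mathcal H_K$ has $\mathcal E(f_*)=0$ and $\|f_*\|_K^2\le2\eta_TT$;

2) with probability at least $1-T^{-0.003}\ge1/2$,

$$\mathcal E(f_t)\ge c_0T^{c_0\eta_T}\qquad\text{for all }T-T^{0.9}\le t\le T.$$

The exponent can be improved by at most a constant factor.

**Theorem 2:** Under Assumption 1, let $\eta_t=\eta_1t^{-\theta}$ with $0\le\theta\le1/2$. Put $\gamma_t=a_V\kappa^2\eta_t/2$, and suppose that $\gamma_1<1$. Then, for every $f\in\mathcal H_K$,

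$$\mathbb E\,\mathcal E(f_T)\le\frac{(eT)^{(1+2\theta)\gamma_T}}{1-\gamma_T}\left(\mathcal E(f)+\frac{b_V}{a_V}+\frac{\|f\|_K^2}{2\eta_TT}\right).$$

Together, the theorems give the cost of violating (2).

**Corollary 3:** Take the loss of Example 1, $0<\eta_1\le1/9$, and $0<\theta\le1/2$. For some $c>0$ depending only on $\omega$,

$$ce^{c\eta_1/\theta}\le\sup_{K,\rho,T}\mathbb E\,\mathcal E(f_T)\le2e^{9\eta_1/\theta},$$

where $K$ ranges over kernels bounded by one.

For constant step sizes, the distribution need not depend on $T$.

**Corollary 4:** Let $\eta_t=\eta\in(0,1/9]$, and let $X$ be the unit ball of $\ell^2$.

1) For the loss of Example 1, there is a distribution such that, almost surely,
$$\limsup_{T\to\infty}T^{-c_0\eta/2}\mathcal E(f_T)=\infty .$$

2) For the loss of Example 2, there is a distribution with a zero-risk predictor of norm at most one such that, almost surely,
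$$\limsup_{T\to\infty}T^{1-c_0\eta/2}\mathcal E(f_T)=\infty .$$

Both conclusions also hold with $\mathbb E\,\mathcal E(f_T)$ in place of $\mathcal E(f_T)$.

*Remark 1:*

1) In the range of Corollary 3, a family of schedules has uniformly bounded expected risks exactly when $\eta_1/\theta$ is bounded on it. In this sense, (2) is necessary up to a constant factor.

2) Averaging removes the effect. By (19) below and convexity, the averaged iterate has bounded expected risk in part 1) of Corollary 4, and expected risk $O(1/T)$ in part 2).

3) Our $c_0$ is very small, and the best constant in the exponent is not determined. The lower bounds use the kinks of $\psi$ and make no claim about the hinge, logistic, or exact squared hinge loss.

## III. Related Work and Discussion

Conditions like Assumption 1 appear in the analysis of linear prediction by Zhang [2]. Srebro, Sridharan, and Tewari [3] made the self-bounding property of smooth losses a standard tool. Our proof of Theorem 2 is a multiplicative form of the suffix-averaging argument of Shamir and Zhang [4], which also underlies [1]. The main contribution here is the lower bound.

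For Lipschitz objectives, the last iterate can lose a logarithmic factor. This was shown by Harvey, Liaw, Plan, and Randhawa [5], and developed further in [6], [7]. Accumulating a fixed gain on each of many time scales before the horizon is an idea from this line of work. In our example the gains multiply, since the stored risk permits larger gradients later.

For smooth losses, the last-iterate bounds of [8] and [9] contain a factor $T^{O(\eta)}$. Schliserman and Koren [10] replaced it by $\log^3T$ when a zero-risk predictor exists. Corollary 4 shows that this improvement fails for self-bounding losses, even when their values and derivatives are within a factor arbitrarily close to one of those of a smooth loss.

The closest polynomial lower bounds that we know are deterministic. Goujaud, Taylor, and Dieuleveut [11] treat the larger class of convex functions with a quadratic upper bound. Zamani and Glineur [12] prove a last-iterate rate $T^{-1/4}$ for Polyak steps; for unit subgradients, these are steps of one particular constant size on the square of the objective gap. Both use specially built multivariate objectives. In (1), each update sees only a fixed univariate loss of one linear functional, and the order of the examples cannot be chosen. To our knowledge, no polynomial lower bound of this kind was known in that setting, at any small constant step size.

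Obtaining directed motion by switching a noise level is familiar from Brownian motors [13]. No result from that theory is used below.

## IV. Proof of Main Results

### A. The Distribution

Put $\eta=\eta_T$, $H=1+\omega$, and $\delta=(\omega-1/\omega)/3$. Thus $\psi'=H$ on $(1,\omega)$, while $\psi'\le H-3\delta$ on $(-\infty,1)$. Let

$$W=4\lceil1/(\varepsilon\eta)\rceil,\qquad J=\lfloor c_1\log T\rfloor .$$

The constants are chosen in the following order.

- Constants in $O(\cdot)$ depend only on $\omega$, and $\varepsilon>0$ is small in terms of them.
- Constants $c,C>0$ may also depend on $\varepsilon$, and may change between occurrences. We write $A\lesssim B$ for $A\le C^JB$.
- The constant $c_1$ is so small that every such factor $C^J$ below is at most $T^{0.0001}$.
- Finally, $C_0$ is so large that $W\le J$ and $T$ is as large as needed.

In particular, $1/\eta\lesssim1$ and $\log T\lesssim1$. The hypothesis gives $T^\theta\le\log T$, so $\theta=o(1)$. Put $\tau(t)=(\eta T)^{-1}\sum_{s<t}\eta_s$, and let $t_*$ be the last time with $\tau(t)\le1/200$. Then $\tau(T)=1+o(1)$, and $\eta_t=(1+o(1))\eta$ for $t_*\le t\le2T$.

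*Stages.* For $1\le j\le J$, set

$$n_j=\left\lfloor\frac{\varepsilon^{j+1}T}{W}\right\rfloor,\qquad \mu_j=\varepsilon^22^{\lfloor(j-1)/W\rfloor},\qquad R_j^2=\frac{\delta^2\eta^2\mu_jn_j}{12800}.$$

Also set $R_0^2=\eta T$ and $R_{-1}^2=\varepsilon\eta T$. All $n_j$ and $R_i^2$ are within a factor $C^J$ of $T$.

Define $t_0<\dots<t_J$ by $t_j-t_{j-1}=n_j$ and $T=t_{J-1}+\lfloor n_J/2\rfloor$. Stage $0$ consists of the steps $t<t_0$, and stage $j$ of the steps $t_{j-1}\le t<t_j$. The *windows* are the disjoint sets

$$N_m=\{t:|t-t_m|\le n_{m+1}/200\},\qquad0\le m<J.$$

Write $j=kW+4i+r$, with $0\le i<W/4$ and $1\le r\le4$, and put $g(j)=kW+r$. Let $G=\{g(j):1\le j\le J\}$. The indices $g(l)$ and $g(l-1)$ are called *scheduled* in stage $l$. Here and below, $g(j)$ is omitted when $j\le0$.

*Coordinates.* A predictor is a vector $w$ with orthonormal coordinates

$$R_ip_i\quad(-1\le i\le J),\qquad \eta Su_g/2\quad(g\in G).$$

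Here $S$ and $\nu$ denote powers of $\omega$ within a factor $\omega$ of $T^{0.49}$ and $T^{-0.39}$, respectively. Put $\zeta=S^2/T$ and $\lambda=2/(\nu\eta S)$. These are within factors $C^J$ of $T^{-0.02}$ and $T^{-0.1}$.

Let $I_g=[g-W,g+W-2]\cap\{0,\dots,J\}$, and define the linear forms

$$L_g(p)=\sum_{i\in I_g}b_{g,i}p_i-p_{-1},\qquad L_g^+(p)=\sum_{i\in I_g}|b_{g,i}|p_i-\frac{p_{-1}}2,$$

$$h_j(p)=o_jp_{-1}+\frac{\delta}{200}p_j-3\delta\,\mathbf 1_{\{j\ge3\}}p_{j-2}\quad(1\le j\le J),\qquad h_0=0 .$$

The coefficients will be chosen in Section IV-B. They will satisfy $1\le o_j=O(1)$, and $b$ will lie in the box

$$\mathcal B:\qquad0\le b_{g,0}\le50,\qquad|b_{g,i}|\le3/W\quad(i\ge1).$$

Note that $0\in I_g$ only for $g\le4$.

*Examples.* We specify each support point by its argument $1-y\langle w,x\rangle$, taking $y=1$. Any point $(x,1)$ could be replaced by $(-x,-1)$, since the proof allows either one-sided derivative.

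| Type | Argument of $\psi$ | Probability of each point |
|---|---|---|
| motor, $i=-1,0$ | $1-p_i$ | $1/8$ |
| source, $g\in G$ | $1+S(L_g(p)-\eta u_g/4)$ | $\mu_g/S^2$ |
| ballast, $g\in G$ | $1+SL_g^+(p)$ | $\mu_g/S^2$ |
| gate, $1\le j\le J$ | $1+(u_{g(j)}-h_j(p))/\nu$ | $P_j=\varepsilon^{J+1-j}$ |
| reset, $g\in G$ | $1+u_g/\nu$ | $P_0=\varepsilon^{J+1}$ |
| floor, $1\le i\le J$ | $1-R_ip_i$ | equal shares of the remainder |

All inputs have norm at most one, and each floor has probability at least $1/(2J)$. Sources and ballasts are called *rare*.

Write $\Delta$ for a one-step increment. By (3), drawing source $g$ at time $t$ gives

$$\Delta u_g=\frac{\eta_t}{\eta}\sigma_g,\qquad R_i^2\Delta p_i=-\eta_tS^2\sigma_g\,\partial_iL_g,\qquad \sigma_g=\psi'\!\left(L_g+\frac1S-\frac{\eta u_g}4\right).\tag{4}$$

A ballast acts on $p$ in the same way, with $L_g^+$ and the slope $\sigma_g^+=\psi'(L_g^+ +1/S)$. Drawing gate $j$, with $g=g(j)$, gives

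$$\Delta u_g=-\eta_t\lambda^2\psi'(u_g-h_j+\nu),\qquad R_i^2\Delta p_i=\frac{\eta^2S^2}4|\Delta u_g|\,\partial_ih_j.\tag{5}$$

A reset obeys (5) with $h_0=0$.

A source thus raises $u_g$, and its gates and reset bring $u_g$ back down. A gate responds only if $u_g$ exceeds its threshold, and then it moves $p$. Ballasts and floors hold each coordinate near zero until its stage begins.

### B. Preliminary Lemmas

The first lemma describes how gates and a reset share a descent from height $d$.

**Lemma 1:** On a finite index set containing $0$, let $P_j>0$, $h_j\ge0$, and $h_0=0$. For $d\ge0$, define the *shares*

$$A_j(d,h)=\int_0^d\frac{P_j\psi'(u-h_j)}{\sum_iP_i\psi'(u-h_i)}\,du .$$

They are continuous in $h$, sum to $d$, and satisfy $0\le A_j\le(d-h_j)_+$. An index $j\ne0$ has zero share exactly when $h_j\ge d$, and can then be deleted. Moreover,

$$\sum_j\big(A_j(d,h)-A_j(d,\tilde h)\big)(h_j-\tilde h_j)\le0.\tag{6}$$

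For source $g$, use the index set $\{0\}\cup\{j:g(j)=g\}$, and put

$$F_g(d,p)=\frac{\eta^2\mu_g}4\sum_{j:g(j)=g}A_j(d,h(p))\nabla h_j .$$

The motors and rare examples are represented by the convex function

$$\Phi(p)=\tfrac18\psi(1-p_{-1})+\tfrac18\psi(1-p_0)+\sum_g\mu_g\big(\psi(L_g(p))+\psi(L_g^+(p))\big).$$

A *gradient expression* is the formula for $\nabla\Phi$ with specified nonnegative numbers, called slopes, in place of the derivatives of $\psi$.

**Lemma 2:** Let $b\in\mathcal B$, $l\ge1$, and $t_*\le t\le2T$. Let $\Gamma$ be a gradient expression whose slopes are $O(1)$ and vanish for $g>l+2W$. Let $F=\sum_gF_g(d_g,p)$ with $d_g\le4$, where only gates $j\le l+1$ have nonzero shares and these have $o_j=O(1)$. Define $D$ by $R_i^2D_i=-\eta_t\Gamma_i+F_i$. Then

$$n_l|D_i|=O\big((2\varepsilon)^{l-i}\big)\quad(1\le i<l),\qquad n_l|D_i|=O\big((2\varepsilon)^l/W\big)\quad(i\le0).\tag{7}$$

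If also $\delta/2\le d_{g(l)}-h_l(p)\le2\delta$, then

$$1\le n_lD_l\le33.\tag{8}$$

For $b\in\mathcal B$, we now define a deterministic *reference path* $\bar p$, together with the $o_j$. Start from $\bar p(1)=0$. At time $t_{j-1}$, choose $o_j$ so that

$$h_j(\bar p(t_{j-1}))=H-\delta.\tag{9}$$

In stage $l$, let $\bar F(t)$ be the sum of $F_g(H\eta_t/\eta,\bar p(t))$ over the scheduled $g$, using only gates $j\le l$. Let $\bar p(t+1)$ minimize

$$\eta_t\Phi(p)-\langle\bar F(t),p\rangle+\frac12\sum_iR_i^2(p_i-\bar p_i(t))^2$$

subject to $p_i=0$ for $i>l$. Then

$$R_i^2\Delta\bar p_i(t)=-\eta_t\bar\Gamma_i(t)+\bar F_i(t),\qquad i\le l,\tag{10}$$

where $\bar\Gamma(t)$ is a gradient expression whose slopes are subgradients at $\bar p(t+1)$.

**Lemma 3:** The reference path is well defined and continuous in $b\in\mathcal B$. It satisfies $0\le\bar p_i\le40$, $|\Delta\bar p_i|\lesssim1/T$, and $1\le o_j=O(1)$, as well as the following.

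1) For $t\le t_*$, all $L_g$ and $L_g^+$ are nonpositive. For $t_*\le t<t_0$, we have $\Delta\bar p_0\ge1/(20T)$ and $|\Delta\bar p_{-1}|=O(\varepsilon/T)$. Also $\bar p_0(t_0)\ge1/20$.

2) In stage $l\ge1$, (7) and (8) hold with $D=\Delta\bar p$.

3) For $t\ge t_*$, we have $\bar p_0\le0.4$ and $1-O(\varepsilon^2)\le\bar p_{-1}\le1+O(\varepsilon)$, and

$$\begin{aligned}h_j&\ge H-3\delta/2\ge2,\\ h_j&\le H-3\delta/4&&\text{if }t\ge t_{j-1},\\ h_j&\ge H+\delta&&\text{if }j\ge3\text{ and }t\le\max N_{j-3}.\end{aligned}\tag{11}$$

The gates omitted from $\bar F$ in stage $l$ have $j\ge l+3$. By (11), including them would change nothing.

Next we choose $b$ so that the sources cross the kink at $1$ exactly on schedule. Call $g(m+1)$ and $g(m-1)$ the *switching sources* of $N_m$, with signs $+$ and $-$, respectively.

**Lemma 4:** There is $b\in\mathcal B$ for which $\bar L_g(t)=L_g(\bar p(t))$ has the following properties on $[t_*,T]$.

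1) We have $1\le\bar L_g\le1+2/W$ when $g$ is scheduled, and $\bar L_g\le1$ otherwise.

2) If $t\in N_m$ and $g$ switches in $N_m$, then
$$\frac{c|t-t_m|}{Wn_{m+1}}\le|\bar L_g(t)-1|\le\frac{C|t-t_m|}{Wn_{m+1}}.$$
In all other cases, $|\bar L_g(t)-1|\ge c/W$.

3) If $g$ switches in $N_m$, then $b_{g,m}$ and $b_{g,m+1}$ both have its sign and have modulus at least $1/(20W)$. Moreover, $b_{1,0}\ge3$.

Fix this $b$ and the associated $o_j$. The distribution is now determined.

### C. Error Decomposition

Let $p(t)$ and $u(t)$ be the coordinates of the actual iterates, and put $e=p-\bar p$. Let $\hat t$ be the first time at which $\|e(t)\|_\infty>T^{-0.001}$, or $T$ if there is no earlier such time.

For $t<\hat t$, let $\Gamma(t)$ be the gradient expression with the slopes that the algorithm would use at time $t$, and put

$$F(t)=\sum_gF_g\big(\eta_t\sigma_g(t)/\eta,\,p(t)\big),\qquad R_i^2D_i(t)=-\eta_t\Gamma_i(t)+F_i(t).$$

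For $t<t_*$, set $\sigma_g=\sigma_g^+=0$ and $F=0$ in these definitions. Let $\Pi_i(t)$ be the total increase of $p_i$ caused by floors before time $t$. A time is *quiet* if all $|u_g|\le3\nu$.

**Lemma 5:** Put $\alpha=T^{-0.008}$. With probability at least $1-T^{-0.003}$, for all $t\le\hat t$, $i$, and $g$,

$$\Big|p_i(t)-\sum_{s<t}D_i(s)-\Pi_i(t)\Big|\le\alpha,\qquad p_i(t)\ge-\alpha,\qquad u_g(t)\ge-3\nu.\tag{12}$$

On the same event, $\Pi_i(\hat t)\lesssim1$. Before $\hat t$, we have $\Delta\Pi_i\lesssim\zeta$ and $|D_i|\lesssim1/T$, and at most $T^{0.4}$ times are not quiet.

We work on this event. The sequence $Z_i=\sum D_i+\Pi_i-\bar p_i$ is within $\alpha$ of $e_i$. Its total variation is $\lesssim1$, and its increments are $\lesssim\zeta$. A floor acts only when $p_i<1/R_i$, so $e_i\Delta\Pi_i\le\Delta\Pi_i/R_i$. Summing $\Delta(Z_i^2)=2Z_i\Delta Z_i+(\Delta Z_i)^2$ therefore gives

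$$e_i(t)^2\le C^J\alpha+2\sum_{s<t}e_i(s)\big(D_i(s)-\Delta\bar p_i(s)\big),\qquad t\le\hat t.\tag{13}$$

The times that are not quiet contribute at most $C^JT^{-0.6}$ to the sums in (12) and (13). They are absorbed into the error terms below.

### D. Proof of Theorem 1

For $t_*\le t<\hat t$, all the forms $L_g,L_g^+,h_j$ are within $o(1/W)$ of their reference values. Hence either $\sigma_g=H$, in which case we call $g$ *hot*, or $\sigma_g\le H-3\delta$. By (11), all gates of a source that is not hot have zero share.

A quiet time $t\ge t_*$ is a *mismatch* if the hot sources differ from the scheduled ones. By Lemma 4, mismatches occur only in windows and involve only their switching sources.

*Step 1: Coordinates wait for their stages.* We claim that gate $j$ has zero share before $N_{j-1}$. If $j=g(j)$, its source is not hot before that window. Otherwise, the last line of (11) applies until the end of $N_{j-3}$, and the source is not hot between $N_{j-3}$ and $N_{j-1}$. This proves the claim.

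For $t\ge t_*$, we have $L_g^+-L_g\ge1/3$, and so $\sigma_g^+\ge\sigma_g$. Consequently,

$$\Gamma_j=\sum_g\mu_g\big(\sigma_gb_{g,j}+\sigma_g^+|b_{g,j}|\big)\ge0,\qquad j\ge1.$$

Likewise $\bar\Gamma_j\ge0$. Before $N_{j-1}$ we thus have $D_j\le0$ and $\bar p_j=0$. Since $p_j\ge-\alpha$, (13) yields

$$|p_j(t)|\lesssim\sqrt\alpha\qquad\text{before }N_{j-1}.\tag{14}$$

*Step 2: Only mismatches increase the error.* Put $E^2=\sum_iR_i^2e_i^2$. In stage $l$, (10) gives

$$\sum_iR_i^2e_i(D_i-\Delta\bar p_i)=-\eta_t\langle e,\Gamma-\bar\Gamma\rangle+\langle e,F-\bar F\rangle-\eta_t\sum_{i>l}p_i\bar\Gamma_i .$$

At a quiet time, the slopes in $\Gamma$ and $\bar\Gamma$ are evaluated within $C^J\nu$ of the arguments in $\Phi(p(t))$ and $\Phi(\bar p(t))$. Before $t_*$, the rare slopes vanish in both. Monotonicity of $\partial\psi$ therefore bounds the first term by $C^J\nu$. The last term is at most $C^J\alpha$.

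In the middle term, a source that is both hot and scheduled contributes at most zero, by (6). A source that is neither contributes zero. In $N_m$, only gates $j\le m+1$ have nonzero shares. The $R_j$, $j\ge1$, decrease geometrically, and $R_{-1},R_0\ge R_1$. So at a mismatch in $N_m$, the middle term is at most

$$CE\,\frac{\eta^2\mu_{m+1}}{R_{m+1}}\le CE\,\frac{R_{m+1}}{n_{m+1}} .$$

Let $k_m(t)$ count the mismatches in $N_m$ before $t$. Multiply (13) by $R_i^2$, sum over $i$, and solve the resulting quadratic inequality for $\max_{s\le t}E(s)$. This gives

$$E(t)\le B_0+C\sum_mk_m(t)\frac{R_{m+1}}{n_{m+1}},\qquad B_0=C^J\sqrt{\alpha T}.\tag{15}$$

We take the factor in $B_0$ large enough that $B_0/(WR_j)$ dominates, for every $j\ge1$, the errors of size $C^J\sqrt\alpha$ arising from (12) and (14).

*Step 3: Mismatches are few.* Let $B_m$ be the right side of (15) with only the windows before $N_m$ counted. Suppose that $N_m$ contains a mismatch, and let $s$ be the first one. Then $E(s)\le B_m$. Put $\xi=B_m/R_{m+1}$.

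Use this bound for the coordinates $i\le m+1$, and use (14) for the others. Since $WR_1\le CR_{-1}\le CR_0$, we obtain

$$\left|L_g(p(s))+\frac1S-\frac{\eta u_g(s)}4-\bar L_g(s)\right|\le\frac{C\xi}W .$$

As $s$ is a mismatch, Lemma 4 gives $|s-t_m|\le C\xi n_{m+1}$. It follows that

$$p_{m+1}(s)\le C\xi,\qquad|L_g(p(s))-1|\le C\xi/W\quad\text{for each switching source }g.\tag{16}$$

We show that these sources complete their crossings whether or not they are currently hot. First let $m\ge1$. At every quiet time in $N_m$, source $g(m)$ is hot and only gates $j\le m+1$ have nonzero shares. By (11), Lemma 2 applies with $l=m$. If $g$ switches with sign $\pm$, then

$$\pm\sum_{i\le m}(\partial_iL_g)D_i\ge\frac{1/20-O(\varepsilon)}{Wn_m}\ge\frac{c}{Wn_{m+1}}.\tag{17}$$

For $m=0$, the sources and ballasts with nonzero slopes have total weight $O(\varepsilon^2)$ in $\Phi$, and $F=O(\eta^2\varepsilon^2)$. Part 3) of Lemma 3 then gives $D_0\ge1/(20T)$ and $|D_{-1}|=O(\varepsilon/T)$. Since $b_{1,0}\ge3$, the final bound in (17) holds again.

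In $N_m$, no floor acts on a coordinate $i\le m$. The coordinate $p_{m+1}$ can decrease from its value at $s$ by at most $C\xi$, and any increase moves $L_g$ in the required direction. The remaining coordinates satisfy (14). Thus (12), (16), and (17) give

$$\pm\big(L_g(p(t))-1\big)\ge\frac{c(t-s)}{Wn_{m+1}}-\frac{C\xi}W,\qquad t\in N_m,\quad s\le t<\hat t .$$

Hence $N_m$ contains no mismatch after $s+C\xi n_{m+1}$. By (15), $B_{m+1}\le CB_m$, with $C$ independent of $m$, $\eta$, and $T$.

*Step 4: Conclusion.* There are $J$ windows, so $E(t)\lesssim\sqrt{\alpha T}$ for $t\le\hat t$. Therefore $\|e(t)\|_\infty\lesssim T^{-0.004}$, which is below the stopping threshold. It follows that $\hat t=T$.

The interval $[T-T^{0.9},T]$ lies in stage $J$, where $\bar L_{g(J)}\ge1$. There $L^+_{g(J)}(p(t))\ge1$, and this ballast alone gives

$$\mathcal E(f_t)\ge\frac{\mu_J}{S^2}\psi(S)=\mu_J\ge\frac{\varepsilon^2}2\,2^{J/W}\ge c_0T^{c_0\eta},$$

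because $W\le8/(\varepsilon\eta)$. This proves part 2).

For part 1), take $p_{-1}=102$, $p_0=1$, $p_i=1/R_i$ for $i\ge1$, and $u_g=-\nu$. Every argument in the table is then nonpositive. The squared norm of this predictor is at most

$$(102^2\varepsilon+1)\eta T+J+J\lambda^{-2}\le2\eta T.\qquad\square$$

### E. Proof of Theorem 2 and the Corollaries

*Proof of Theorem 2:* Put $r(f)=\mathcal E(f)+b_V/a_V$ and $r_t=\mathbb E\,r(f_t)$. Let $f$ be fixed or be an iterate $f_s$ with $s\le t$. Expanding (1), and using convexity and Assumption 1, gives

$$\mathbb E\|f_{t+1}-f\|_K^2\le\mathbb E\|f_t-f\|_K^2-2\eta_t\big((1-\gamma_t)r_t-\mathbb E\,r(f)\big).\tag{18}$$

Let $Q_s=\sum_{t=s}^T\eta_t(1-\gamma_t)r_t$ and $\Sigma_s=\sum_{t=s}^T\eta_t$. Summing (18), first for a fixed $f$ and then for $f=f_s$, yields

$$Q_1\le\Sigma_1r(f)+\tfrac12\|f\|_K^2,\qquad Q_s\le\Sigma_sr_s.\tag{19}$$

Since $Q_{s+1}=Q_s-\eta_s(1-\gamma_s)r_s$, the second inequality implies

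$$\frac{Q_{s+1}}{\Sigma_{s+1}}\le\frac{Q_s}{\Sigma_s}\left(1+\frac{\gamma_s\eta_s}{\Sigma_{s+1}}\right).$$

Now $\Sigma_{s+1}\ge(T-s)\eta_T$ and $(T/s)^{2\theta}\le1+2\theta(T-s)/s$. Hence

$$\sum_{s<T}\frac{\gamma_s\eta_s}{\Sigma_{s+1}}\le\gamma_T\sum_{s<T}\left(\frac1{T-s}+\frac{2\theta}s\right)\le(1+2\theta)\gamma_T\log(eT).$$

The result follows from $Q_T/\Sigma_T=(1-\gamma_T)r_T$. $\square$

*Proof of Corollary 3:* For the upper bound, take $f=0$ in Theorem 2 and use $\eta_T\log(eT)\le\eta_1/\theta$. For the lower bound, take $T=\lceil e^{1/\theta}\rceil$, so that $\eta_T\log T\ge\eta_1/(4\theta)$. Theorem 1 applies if $\eta_1/\theta\ge4C_0$. Otherwise $\mathcal E(f_1)=1$ suffices, after decreasing $c$. $\square$

*Proof of Corollary 4:* Take the distributions of Theorem 1 for $T_n=2^{n+n_0}$, with $n_0$ large. Place them in mutually orthogonal subspaces, and mix them with weights $\pi_n=1/(n(n+1))$. In the $n$th subspace, (1) runs the algorithm for the $n$th distribution on the examples drawn from that component.

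Put $T'_n=\lfloor(T_n-T_n^{0.9}/2)/\pi_n\rfloor$. By Chebyshev's inequality, the iteration index of component $n$ at time $T'_n$ lies in $[T_n-T_n^{0.9},T_n]$, except with probability $O(T_n^{-0.8})$. Thus

$$\mathcal E(f_{T'_n})\ge\pi_nc_0T_n^{c_0\eta}$$

outside events of summable probabilities. This proves part 1), both in expectation and, by the Borel–Cantelli lemma, almost surely.

For part 2), replace the label $1$ in component $n$ by a power $y_n$ of $\omega$ with $1/4\le n^2T_ny_n^2\le1$. By (3), the iterates and the zero-risk predictor of that component are multiplied by $y_n$, and its risks by $y_n^2$. The sum of the scaled zero-risk predictors has squared norm at most $2\eta\sum n^{-2}\le1$. The preceding lower bound acquires the factor $y_n^2$, which gives the claim. $\square$

## Appendix

*Proof of Lemma 1:* Continuity follows by dominated convergence, since $\psi'$ has countably many discontinuities. The other assertions before (6) are immediate.

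For (6), assume $d>0$, and define $u(s)$ by $s=\int_{u(s)}^d dv/\sum_iP_i\psi'(v-h_i)$. Then $u$ decreases from $d$ to $0$, and

$$\dot u=-\sum_iP_i\psi'(u-h_i)\ \text{ a.e.},\qquad A_j=\int_0^\infty P_j\psi'(u-h_j)\,ds.$$

Define $\tilde u$ from $\tilde h$ in the same way. Monotonicity of $\psi'$ gives

$$\sum_jP_j\big(\psi'(u-h_j)-\psi'(\tilde u-\tilde h_j)\big)(h_j-\tilde h_j)\le-\frac12\frac{d}{ds}(u-\tilde u)^2 .$$

The right side integrates to zero. $\square$

*Proof of Lemma 2:* We have $\sum_{g\le l+2W}\mu_g=O(\mu_l)$. Hence $\Gamma_i=O(\mu_l/W)=O(\varepsilon\eta\mu_l)$ for $i\ge1$, and $\Gamma_i=O(1+\mu_l)$ for $i\le0$. Also $F_i=O(\eta^2\mu_l)$. Dividing by $R_i^2$ gives (7), because $\mu_ln_l/(\mu_in_i)=O((2\varepsilon)^{l-i})$ and $\mu_l\le2^l$.

For (8), the reset and the other contributing gates of $g(l)$ have total weight at most $2\varepsilon P_l$. On the upper half of $[h_l,d_{g(l)}]$, we have $\psi'(u-h_l)\ge\delta/4$. So the integrand defining $A_l$ is at least $1/2$ there, and $\delta/8\le A_l\le2\delta$. Gate $l$ is the only contributing gate that involves $p_l$. Thus

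$$n_lD_l=16A_l/\delta+O(\varepsilon)\in[1,33].\qquad\square$$

*Proof of Lemma 3:* We use induction on $t$. While the coordinates lie in $[0,40]$, all $L_g$ and $L_g^+$ are $O(1)$. The length of a proximal step is at most the norm of any subgradient, at its starting point, of the function being minimized. Hence $|\Delta\bar p_i|\lesssim1/T$, and the slopes in (10) are $O(1)$.

In stage $0$, the coordinate $\bar p_{-1}$ is nondecreasing, so only $g\le4$ can have nonzero slopes. With derivatives evaluated at time $t+1$,

$$\Delta\bar p_0=\frac{\eta_t}{\eta T}\left(\frac{\psi'(1-\bar p_0)}8-O(\varepsilon^2)\right),\qquad\Delta\bar p_{-1}=\frac{\eta_t}{\varepsilon\eta T}\left(\frac{\psi'(1-\bar p_{-1})}8+O(\varepsilon^2)\right),$$

where both $O(\varepsilon^2)$ terms are nonnegative. By (3), the first bracket lies in $[1/18,3/8]$, and

$$\tau/18\le\bar p_0\le3\tau/8,\qquad1-e^{-\tau/(9\varepsilon)}\le\bar p_{-1}\le1+O(\varepsilon).$$

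For $\tau\le1/200$, this gives $\bar p_{-1}\ge100\tau$, and so $L_g\le L_g^+\le19\tau-50\tau\le0$. From $t_*$ on, it gives $(1-\bar p_{-1})_+=O(\varepsilon^2)$. Since $\tau(t_0)=1+O(\varepsilon)$, part 1) follows.

Suppose that part 2) holds up to the present time. Each $\bar p_i$, $i\ge1$, increases during its own stage, ends that stage in $[1,33]$, and afterwards moves by a total of $O(\varepsilon)$. After $t_0$, the coordinates $\bar p_{-1}$ and $\bar p_0$ move by a total of $O(\varepsilon/W)=O(\varepsilon^2)$. By (9), $1\le o_j=O(1)$, and for $t\ge t_*$,

$$h_j(\bar p(t))=H-\delta+\frac\delta{200}\bar p_j(t)+3\delta\,\mathbf 1_{\{j\ge3\}}\big(\bar p_{j-2}(t_{j-1})-\bar p_{j-2}(t)\big)+O(\varepsilon).$$

This gives (11) for each gate already defined. For its last line, note that $\bar p_{j-2}\le33/200<1/6$ until the end of $N_{j-3}$.

In stage $l$, sources and ballasts with $g>l+W$ have negative arguments. Lemma 2 therefore applies to (10) and continues the induction.

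Finally, each step minimizes a strongly convex function that depends continuously on $b$ and on the earlier path. The path is therefore continuous in $b$. $\square$

*Proof of Lemma 4:* Given $b\in\mathcal B$, put $z=\bar p_{-1}(t_0)$, and define the targets

$$\ell_g(l)=\begin{cases}1-(1+z)(g-1-l)/W,&l\le g-1,\\[2pt]1+(2/W)\sin\big(\pi(l-g+1)/2\big),&l\ge g-1.\end{cases}$$

Their successive differences are $\pm(2+O(\varepsilon))/W$. Define $b'$ by the triangular systems

$$\sum_{i\in I_g,\ i\le l}b'_{g,i}\,\bar p_i(t_l)-\bar p_{-1}(t_l)=\ell_g(l),\qquad l\in I_g.\tag{20}$$

For $g\le4$, we get $b'_{g,0}=(2+O(\varepsilon))/\bar p_0(t_0)\in[3,50]$.

For $l\ge1$, subtract the equation for $l-1$. If $l=g-W$ is the first index of $I_g$, subtract instead the relation $-\bar p_{-1}(t_{l-1})=\ell_g(l-1)+O(\varepsilon/W)$. If the earlier coefficients satisfy the bounds of $\mathcal B$, then (7) gives

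$$b'_{g,l}\,\bar p_l(t_l)=\ell_g(l)-\ell_g(l-1)+O(\varepsilon/W).$$

So $b'_{g,l}$ has the sign of the target difference, and $1/(20W)\le|b'_{g,l}|\le3/W$. By induction, $b\mapsto b'$ maps $\mathcal B$ into itself. This map is continuous, so Brouwer's theorem provides a fixed point.

At the fixed point, $\bar L_g(t_l)=\ell_g(l)$ for $l\in I_g$. The behavior between these times is as follows.

- In a stage $l\in I_g$ with $l\ge1$, (7) and (8) show that $\bar L_g$ is monotone. Its increments have modulus between $1/(30Wn_l)$ and $O(1/(Wn_l))$.
- For $g\le4$, it increases on $[t_*,t_0]$, with increments between $1/(10T)$ and $O(1/T)$.
- For $g>4$, it equals $-\bar p_{-1}$ before the stages in $I_g$.
- After stage $g+W-2$, it stays within $O(\varepsilon/W)$ of $1-2/W$.

At $t_m$, $m<J$, the targets cross $1$ upward exactly for $g(m+1)$ and downward exactly for $g(m-1)$. All other targets are at least $1/W$ away from $1$. The three assertions follow. $\square$

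*Proof of Lemma 5:* We use two properties of the sample up to time $T$.

(a) For each support point, of probability $P$, and each interval $I$,
$$\Big|\sum_{t\in I}\eta_t\big(\mathbf 1\{\text{the point is drawn at }t\}-P\big)\Big|\le\sqrt{|I|}\log T .$$

(b) There are $\lesssim1/\zeta$ rare draws. None occurs before $T^{0.8}$, and any two are more than $3T^{0.3}$ steps apart.

Property (a) follows from Hoeffding's inequality and a union bound. A rare draw has probability $\lesssim T^{-0.98}$, so (b) follows from Chebyshev's inequality and union bounds. The total failure probability is $\lesssim T^{-0.02}$. Assume (a) and (b). Since $3\eta_t<1$, no step carries the positive argument of the drawn example below zero.

*The initial period.* We claim that, up to $t_*$, rare draws have no effect, $-3\nu\le u_g\le0$, and $|p_i|\le\nu$ for $i\ge1$.

As long as the claim holds, $h_j\ge-2\nu$, so (5) keeps $u_g$ above $-3\nu$. Gates therefore move $p$ by a total of $\lesssim\nu\zeta$. Floors raise $p_i$ to at most $1/R_i=o(\nu)$. By (a),

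$$p_0\le3\tau/8+C^JT^{-1/2},\qquad p_{-1}\ge100\tau-C^JT^{-1/2}.$$

Each rare argument, divided by $S$, is then at most $-\tau+C^J\nu$. This is negative for $t\ge T^{0.8}$, and there are no earlier rare draws. The claim follows by induction.

*The response to a rare draw.* Suppose that source $g$ is drawn at a quiet time $s\in[t_*,\hat t)$. It raises $u_g$ to $d+O(\nu)$, where $d=\eta_s\sigma_g(s)/\eta\le4$. Suppose also, inductively, that the floor deficits $(1/R_i-p_i)_+$ are at most $\zeta$ at time $s$.

In the next $T^{0.3}$ steps, $u_g$ is nonincreasing. It stays above $-3\nu$ as long as all $h_j\ge1$, $j\ge1$. By (4) and (5), the source and gates then move $p$ by a total of $\lesssim\zeta$. The same bound holds for floors and motors. Hence every $h_j$ stays within $C^J\zeta$ of its value at $s$, and does remain above $1$.

Each reset multiplies $(u_g+\nu)_+$ by at most $1-\eta_t\lambda^2$. By (a), the state is quiet at the end of these steps, and no gate acts again before the next rare draw. In a further $T^{0.3}$ steps, the floors reduce all deficits below $\zeta$. A ballast draw is handled in the same way, without a change in $u$.

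With (b), this proves all the assertions except the first inequality in (12).

*The shares.* Divide the descent after $s$ into blocks of $\lceil T^{0.1}\rceil$ steps. Within one block, $u_g$ changes by $\lesssim T^{-0.1}$. By (a), the weighted frequency of each gate and reset has relative error $\lesssim T^{-0.05}$.

Freeze $h=h(p(s))$, and take $\chi=C^J\zeta$ large enough to cover these errors and the movement of the thresholds. For any $u\ge1/2$ between the values of $u_g$ at the ends of a block, the fraction of that block's descent due to gate $j$ lies between the two numbers

$$\frac{(1\pm\chi)P_j\psi'(u-h_j\pm\chi)}{(1\mp\chi)\sum_iP_i\psi'(u-h_i\mp\chi)} .$$

Gates do not act below $u=1/2$. Above that level, the denominators are at least $P_0/4\ge C^{-J}$. By monotonicity,

$$\int_0^5\big(\psi'(u-h_i+\chi)-\psi'(u-h_i-\chi)\big)\,du=O(\chi).$$

Integrating the bounds on the fraction shows that gate $j$ lowers $u_g$ by $A_j(d,h)$, up to an error $\lesssim\zeta$. By (5), the gates change $p_i$ by

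$$\frac{S^2}{\mu_gR_i^2}\big(F_g(d,p(s))\big)_i,\tag{21}$$

up to an error $\lesssim\zeta^2$.

*Averaging.* For $t<\hat t$, define $Y_i(t)$ as follows. For a motor, it is the actual increment of $p_i$. For a rare draw at $t\ge t_*$, it is the actual increment, with (21) added in the case of a source. Otherwise it is zero. Also set $Y_i(t)=0$ if $t\ge\hat t$ or some $u_g(t)<-3\nu$; these conditions are known before the draw.

Outside these last two cases, the conditional mean of $Y_i(t)$ is $D_i(t)$. There are $\lesssim1/\zeta$ descents, and at most one is unfinished at any time. Thus, under (a) and (b),

$$\Big|p_i(t)-\Pi_i(t)-\sum_{s<t}Y_i(s)\Big|\lesssim\zeta,\qquad t\le\hat t.$$

Rare values of $Y_i$ have size $\lesssim\zeta$ and probability $\lesssim1/(\zeta T)$. Its other values have size $\lesssim1/T$. The sum of the conditional variances is therefore $\lesssim\zeta$. By Doob's inequality, all the centered partial sums are at most $\alpha/2$ in modulus, except with probability $\lesssim\zeta/\alpha^2\lesssim T^{-0.004}$. This proves (12). $\square$
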